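# SafeKD: Harmless Teacher Guidance for Least-Squares Clients via Query-Dependent Perturbations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many federated methods use the global model as a teacher, yet a teacher trained elsewhere can leave a client worse off than training alone. We call a method *harmless* if, at a fixed sample size, its expected test error never exceeds that of local training, for any teacher and any input distribution. We study least-squares clients with $d$ features, $n$ samples, and a teacher independent of their data.

For linear labels with Gaussian noise of known variance, we prove that the only harmless method that outputs a weight vector is least squares itself. Once the weight perturbation may depend on the query, harmless improvement is possible for $n\ge d$ exactly when $d\ge3$. Our method, SafeKD-G, attains it. For nondegenerate inputs it also matches the best teacher–student mixture up to an explicit remainder.

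A second method, SafeKD-B, allows misspecified, heteroskedastic and non-Gaussian labels, given a known bound on the residuals and a known noise floor. It is harmless for every input distribution, and it nearly matches the best mixture on high-dimensional designs that pass an explicit test.

## 1 INTRODUCTION

Federated Learning (FL) lets clients share models instead of data (McMahan et al., 2017). Under heterogeneous data, a common remedy for client drift is Knowledge Distillation (KD) from the global model (Hinton et al., 2015). FedGKD adds the distillation term to the local loss (Yao et al., 2024). FedTeas (Anonymous, 2027) instead places it in the perturbation of Sharpness-Aware Minimization (SAM; Foret et al., 2021), as a less intrusive way to use the teacher.

Either way, the teacher can hurt a client whose own model is better. FedTeas calls this the heterogeneity paradox (its Appendix D.1), and leaves open how to calibrate the distillation weight to avoid it. The question matters beyond one algorithm, because a client that may lose by joining a federation has a reason to stay out.

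Stein's phenomenon suggests an answer. In three or more dimensions, suitable shrinkage toward *any* fixed point lowers the error of a Gaussian mean estimate (Stein, 1956; James & Stein, 1961). In regression this controls the error at the training inputs. Test error, however, is weighted by an unknown input covariance, and a finite sample can miss its largest direction entirely. We show that this obstacle is fatal for every method that outputs a weight vector, and that it can be overcome by a method that sees the query.

Our contributions are as follows. The teacher is always independent of the client's sample.

- **No weight vector is both harmless and helpful.** For linear labels with Gaussian noise, least squares is the only harmless method that outputs a weight vector (Theorem 3). This covers every rule for adapting the KD weight or the SAM radius. Moreover, for $n\ge 2d+2$, such a method that reaches risk $\sigma^2d/(4n)$ from teachers of error $\sigma^2d/(16n)$ on standard Gaussian inputs is $\Omega(d)$ times worse than local training on another input distribution (Theorem 4).
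- **A Stein effect for every input distribution.** In the same model, a query-dependent perturbation is harmless, improves on least squares when $n\ge d\ge3$, and satisfies an oracle inequality for nondegenerate inputs (Theorem 1). For $d\le2$, no predictor improves harmlessly (Theorem 3).
- **Exact harmlessness without a correct model.** Suppose the labels lie within a known distance of some linear function and have conditional variance above a known floor. We give a predictor that is harmless for all such distributions and nearly optimal on regular high-dimensional designs (Theorem 2).

## 2 RELATED WORK

A client holds an i.i.d. sample $S=(x_j,y_j)_{j\le n}$ with $x_j\in\mathbb R^d$. The inputs may be the features of any frozen network. Local training returns the minimum-norm minimizer $\hat w$ of $f(w)=\sum_j(\langle w,x_j\rangle-y_j)^2$. The server supplies a teacher $w^\circ\in\mathbb R^d$.

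A *predictor* $\delta$ maps $(S,w^\circ,x)$ to a real number and may be randomized. For a fresh pair $(x,y)$ and $f^*(x)=\mathbb E[y\mid x]$, its risk is
$$R(\delta)=\mathbb E\big(\delta(x)-f^*(x)\big)^2. \tag{1}$$
We write $R_0$ and $R_T$ for the risks of $\hat w$ and $w^\circ$. A predictor is *proper* if $\delta(x)=\langle w,x\rangle$ for a vector $w$ that does not depend on $x$.

Distillation and teacher-guided SAM are proper. With the square loss, adding a KD term to $f$ gives the mixture
$$w_\alpha=(1-\alpha)\hat w+\alpha w^\circ \tag{2}$$
when the design has full rank. A perturbed step $w\leftarrow w-\eta_l\nabla f(w+\epsilon)$ is then stationary exactly when $w=\hat w-\epsilon$. Both mechanisms therefore shift the local solution by a teacher-dependent vector.

Existing guarantees for such guidance have a different form from ours. Li & He (2026) bound the student's generalization error through teacher quality and flatness. Personalized FL obtains minimax rates up to constant or logarithmic factors (Chen et al., 2023; Duan & Wang, 2023). Bounds of this kind allow a client to lose to local training.

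Exact comparisons come from shrinkage theory. Green & Strawderman (1991) shrink a Gaussian estimate toward a possibly biased one, and Fathi et al. (2022) relax Gaussian noise in mean estimation. Hansen (2016) proves asymptotic dominance in parametric models. The closest results to ours concern out-of-sample prediction. Baranchik (1973) dominates least squares for *Gaussian* inputs; see also Brown (1990) and Dicker (2013). Huber & Leeb (2013) show that James–Stein predictors can lose to least squares for a given design, while performing well for most designs in a random-matrix model. Mourtada (2022) shows that least squares is minimax for every nondegenerate input distribution. To our knowledge, no earlier predictor dominates it for all input distributions at once.

We borrow several tools. Using the query's leverage together with a leave-one-out analysis goes back to Forster & Warmuth (2002). Mourtada et al. (2021) separate proper from improper learners in distribution-free regression rates. Geometric blocks appear in Cavalier & Tsybakov (2001), and our shrinkage constant has the form of Bock's (1975). Theorem 3 combines the method of Blyth (1951), the recurrence idea of Brown (1971), and a stepwise argument in the spirit of Johnson (1971). Efron & Morris (1972) studied the large risk of James–Stein estimators in single directions, which is the effect behind Theorem 4.

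## 3 THE SAFEKD FAMILY

Both members of the family predict
$$\delta(x)=\langle \hat w+\epsilon(x),\,x\rangle, \tag{4}$$
where $\epsilon(x)$ is a perturbation toward the teacher. To compute it, set $M=n+1$, append the query as $x_M=x$, and define
$$G=\sum_{j\le M}x_jx_j^\top,\qquad H_{ij}=x_i^\top G^{-1}x_j,\qquad h_j=H_{jj},\qquad s_j=\frac1{1-h_j}. \tag{5}$$
If $G$ is singular or some leverage $h_j$ equals $1$, we set $\epsilon(x)=0$.

**SafeKD-G (Gaussian noise of variance $\sigma^2$).** Let
$$A=\sum_jh_js_j,\qquad \tau_0=\max_js_j,\qquad \gamma=2\sqrt{\tau_0/A},\qquad \tau_k=\tau_0(1+\gamma)^{-k}.$$
Group the $M$ inputs into blocks $I_k=\{j:\tau_{k+1}<s_j\le\tau_k\}$. Put $A_k=\sum_{j\in I_k}h_js_j$ and $c_k=(A_k-2\tau_k)_+$. If the query lies in block $k$, draw a probe
$$\tilde w\sim\mathcal N\Big(\hat w,\ \sigma^2\big[\tau_kG^{-1}-(G-xx^\top)^{-1}\big]\Big) \tag{6}$$
and set
$$\epsilon(x)=-\,\sigma^2c_k\,\frac{\tilde w-w^\circ}{\sum_{j\in I_k}\langle\tilde w-w^\circ,x_j\rangle^2}, \tag{7}$$
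with $\epsilon(x)=0$ if $c_k=0$. The denominator is a distillation loss. The perturbation thus becomes smaller as teacher and student move apart.

**SafeKD-B (residual bound $B$, noise floor $\sigma^2$).** Fix $\nu\ge1$, $\omega\in(0,\frac12]$ and $\eta>0$. Let $h_{\max}=\max_jh_j$ and $h_{\rm off}=\max_{i\ne j}|H_{ij}|$. Call the $M$ inputs *regular* if $G$ is invertible and
$$Mh_{\max}\le\nu d,\qquad M\big(4h_{\max}^2+h_{\rm off}\big)\le\eta d. \tag{8}$$
On irregular inputs set $\epsilon(x)=0$. Otherwise compute the distillation loss and the leverage-weighted training loss,
$$\hat a^2=\frac1{B^2d}\sum_{j\le M}\langle\hat w-w^\circ,x_j\rangle^2,\qquad \hat t^2=\frac1{B^2d}\sum_{j\le n}h_j\big(y_j-\langle\hat w,x_j\rangle\big)^2. \tag{9}$$
With $c=\sigma^4/(32\nu B^4)$, define
$$\psi_1=\Big(\min\Big\{1,\frac{t^2}{a^2+\omega}\Big\}-\omega\Big)_+,\qquad \psi_2=\frac{c}{1+a^2},\qquad \psi(a,t)=(1-\omega)\psi_1+\omega\psi_2, \tag{10}$$
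and set
$$\epsilon(x)=-(1-h_M)\,\psi(\hat a,\hat t)\,(\hat w-w^\circ). \tag{11}$$
The term $\psi_1$ estimates the best distillation weight. The term $\psi_2$ provides a small gain at every teacher distance, which pays for the estimation error of $\psi_1$.

**Remark 1.** *Neither method uses the query's label, held-out data, or any communication beyond the teacher.*

## 4 THEORETICAL ANALYSIS

**Assumption 1** (Independent teacher). *The teacher $w^\circ$ is independent of $S$ and of the test pair.*

**Assumption 2** (Gaussian noise). *$y=\langle w^*,x\rangle+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$ is known.*

**Assumption 3** (Bounded residuals with a noise floor). *For known $B\ge\sigma>0$ and some unknown $w^*$, we have $|y-\langle w^*,x\rangle|\le B$ and $\operatorname{Var}(y\mid x)\ge\sigma^2$ almost surely.*

Assumptions 2 and 3 are alternatives, and neither restricts the inputs. Assumption 3 allows any regression function compatible with the bound. For example, it covers binary labels whose conditional probabilities stay away from $0$ and $1$.

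**Definition 1** (Harmlessness). *A predictor is harmless under Assumption 2 (or 3) if $R(\delta)\le R_0$ for every teacher satisfying Assumption 1 and every distribution satisfying that assumption.*

### 4.1 Guarantees for Query-Dependent Perturbations

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta$ be SafeKD-G.*

*(a) $\delta$ is harmless for all $n$ and $d$.*

*(b) If $n\ge d\ge3$, there is an input distribution under which $R(\delta)<R_0$ for every $w^*$ and $w^\circ$.*

*(c) Suppose $n\ge d$, every hyperplane through the origin has probability zero, and $R_0,R_T<\infty$. Then*
$$R(\delta)\le\frac{R_0R_T}{R_0+R_T}+5\sqrt{R_0\cdot\frac{\sigma^2\,\mathbb E\tau_0}{n+1}}. \tag{12}$$

*Proof.* See Appendix B. □

The first term in (12) is the risk of the best mixture (2), with $\alpha$ chosen by an oracle. For centered Gaussian inputs with any invertible covariance and large $n\ge2d$, the remainder is $O(R_0/\sqrt d)$. For $n>2d$, parts (a) and (b) also hold for a version that does not know $\sigma$. Both facts are proved in Appendix B.

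**Corollary 1** (Federation without losers). *Let $N\ge2$ clients hold independent samples, each satisfying Assumption 2 with its own input distribution, $w^*$ and $\sigma$. The server broadcasts $\bar w=\frac1N\sum_i\hat w_i$, and client $i$ runs SafeKD-G with teacher $(N\bar w-\hat w_i)/(N-1)$. Then no client's risk exceeds its local risk. If the clients share one distribution and sample size, as in Theorem 1(c), each has risk at most $R_0/N$ plus the remainder in (12).*

*Proof.* The teacher is the average of the other clients' models, so Assumption 1 holds. In the homogeneous case these models are independent and unbiased, so $R_T=R_0/(N-1)$. □

**Theorem 2.** *Let Assumptions 1 and 3 hold. For every $\nu\ge1$ and $\omega\in(0,\frac12]$ there is an $\eta>0$, depending only on $\nu$, $\omega$ and $\sigma/B$, for which SafeKD-B satisfies the following.*

*(a) It is harmless for all $n$ and $d$.*

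*(b) Let $\mathcal R$ be the event that the $n+1$ inputs are regular. For every $\alpha\in[0,1]$,*
$$\mathbb E\big[(\delta(x)-f^*(x))^2\mathbf 1_{\mathcal R}\big]\le\mathbb E\big[(\langle w_\alpha,x\rangle-f^*(x))^2\mathbf 1_{\mathcal R}\big]+14\,\omega\nu\,\frac{B^2d}{n+1}. \tag{13}$$

*(c) Suppose $x$ is an invertible linear image of a vector with independent, centered, unit-variance, uniformly sub-Gaussian coordinates. For $\nu=2$, we have $\Pr(\mathcal R)\to1$ as $d/\log n\to\infty$ and $n/d\to\infty$.*

*Proof.* See Appendix C. □

**Size of the Remainder.** On regular inputs, the variance of local training is at least $\sigma^2d/(n+1)$. The last term of (13) is an arbitrarily small fraction of this when $\omega$ is small. Taking $\alpha=1$ shows that, on regular inputs, the client nearly inherits the accuracy of a good teacher. Part (a) has no remainder at all.

### 4.2 Limits of Proper Guidance

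**Theorem 3.** *Let $\delta$ be harmless under Assumption 2. Suppose that either (a) $\delta$ is proper, or (b) $d\le2$. Then, for every teacher, every choice of training inputs and every query, $\delta(x)=\langle\hat w,x\rangle$ almost surely for almost all labels.*

*Proof.* See Appendix D.1. □

Theorems 1 and 3 settle the admissibility of least squares for prediction with Gaussian noise and an unrestricted input distribution. It is admissible among proper predictors in every dimension. Among all predictors, and for $n\ge d$, it is admissible exactly when $d\le2$.

The proof of Theorem 3 uses discrete input distributions. The next result shows that smooth ones also cause harm, and that the harm grows with the dimension.

**Theorem 4.** *Let Assumption 2 hold with $n\ge d+2$, and fix $w^\circ$. Suppose a proper predictor has $R(\delta)\le\sigma^2d/(4n)$ whenever $x\sim\mathcal N(0,I)$ and $\|w^*-w^\circ\|^2=\sigma^2d/(16n)$. Then there are a vector $w^*$ and a mixture of two centered nondegenerate Gaussians, arbitrarily close to $\mathcal N(0,I)$ in total variation, under which*
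$$R(\delta)\ge\frac{d}{300}\cdot\frac{n-d-1}{n}\cdot R_0 .$$

*Proof.* See Appendix D.2. □

**Why the Query Matters.** By (12), SafeKD-G meets the risk requirement of Theorem 4 for large $d$ and $n\ge2d$, yet it is harmless. A proper method must commit to its weights before seeing a rare, large input. A query-dependent method sees that input's leverage and can withhold the teacher there.

## 5 CONCLUSION AND LIMITATIONS

For least-squares clients with Gaussian noise, no calibration of a teacher's influence on the trained weights removes the heterogeneity paradox. Calibration at prediction time does remove it, and it also works for bounded misspecified labels with a noise floor.

The results concern the square loss on fixed features and do not cover cross-entropy or end-to-end training. The teacher must exclude the client's own data. Harmlessness is a statement about expected risk, not about each sample. SafeKD-B acts only in high dimension, and we have not optimized its constants, which are large. The impossibility results are proved under Assumption 2 only. We report no experiments.

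## A PRELIMINARY IDENTITIES

Draw $M=n+1$ i.i.d. pairs. Let $\delta_i$ be the prediction at $x_i$ when the other $n$ pairs form the training sample, and let $\hat w_{-i}$ be their least-squares fit. By exchangeability,
$$R(\delta)=\frac1M\,\mathbb E\sum_{i\le M}\big(\delta_i-f^*(x_i)\big)^2. \tag{14}$$
The same identity holds with the indicator of any event that is symmetric in the inputs.

In Appendices B and C we condition on the teacher and on all $M$ inputs. The labels remain independent. The matrix $G$, the leverages, the blocks and the regularity test are the same whichever point is the query. If $G$ is singular or some $h_j=1$, both methods return least squares for every $i$, so we exclude that case.

Let $u_i=G^{-1/2}x_i$. Then
$$\sum_iu_iu_i^\top=I,\qquad H_{ij}=\langle u_i,u_j\rangle,\qquad\sum_ih_i=d,$$
and $H$ is an orthogonal projection. Let $y\in\mathbb R^M$ be the label vector, $r=(I-H)y$ its residual, and $\hat w_{\rm all}$ the fit on all $M$ pairs. Define
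$$z=G^{1/2}(\hat w_{\rm all}-w^\circ),\qquad z_i=G^{1/2}(\hat w_{-i}-w^\circ),\qquad \ell_i=y_i-\langle\hat w_{-i},x_i\rangle .$$

**Lemma A.1** (Leave-one-out). *We have $\ell_i=s_ir_i$ and $z_i=z-\ell_iu_i$. The vector $r-\ell_i(I-H)e_i$ lists the training residuals of $\hat w_{-i}$, with a zero in position $i$.*

*Proof.* Replace $y$ by $y-\ell_ie_i$. The vector $\hat w_{-i}$ fits the new $i$th label exactly and is optimal on the others. It is therefore the full fit of the modified labels. Linearity of the fit gives the formulas for $z_i$ and for the residuals. The $i$th residual is $r_i-\ell_i(1-h_i)=0$. □

## B PROOF OF THEOREM 1

Rescale so that $\sigma=1$. Put $\theta=G^{1/2}(w^*-w^\circ)$ and $\lambda=\|\theta\|^2$. Then $z_i\sim\mathcal N(\theta,C_i)$, where
$$C_i=(I-u_iu_i^\top)^{-1},\qquad C_iu_i=s_iu_i,\qquad C_i\preceq s_iI .$$
The least-squares error at $x_i$ is $\zeta_i=\langle u_i,z_i-\theta\rangle$, which has variance $h_is_i$. So the sum in (14) has conditional mean $A$ for least squares, and equals $\lambda$ for the teacher.

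For a block $k$, put $Q_k=\sum_{i\in I_k}u_iu_i^\top\preceq I$ and $\lambda_k=\theta^\top Q_k\theta$.

**Lemma B.1** (Gain on one block). *If $A_k>0$, SafeKD-G lowers the expected total loss on $I_k$ by at least*
$$\frac{c_k^2}{\lambda_k+(1+\gamma)A_k}.$$

*Proof.* There is nothing to prove if $c_k=0$, so assume $c_k>0$. Fix $i\in I_k$. In whitened coordinates, the probe (6) adds independent noise of covariance $\tau_kI-C_i\succeq0$ to $z_i$. The result has law
$$Z\sim\mathcal N(\theta,\tau_kI).$$
**This law is the same for every $i\in I_k$**, which allows us to add the $|I_k|$ separate experiments inside one expectation.

Write $q=Z^\top Q_kZ$. The prediction error is $\zeta_i-g_i(Z)$, where $g_i(Z)=c_k\langle u_i,Z\rangle/q$. Since $\tau_k\operatorname{tr}Q_k\ge A_k>2\tau_k$ and $Q_k\preceq I$, the rank of $Q_k$ is at least $3$. Hence $\mathbb E[1/q]<\infty$.

The function $g_i$ is smooth outside a subspace of codimension at least $3$. Both $g_i^2$ and $\|\nabla g_i\|$ are $O(1/q)$. Gaussian integration by parts (Stein, 1981) therefore applies. As $\operatorname{Cov}(Z,\zeta_i)=C_iu_i=s_iu_i$, it gives
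$$\mathbb E[\zeta_ig_i(Z)]=s_i\,\mathbb E\langle u_i,\nabla g_i(Z)\rangle .$$

Summing over the block, we have $\sum_ig_i^2=c_k^2/q$ and
$$\sum_{i\in I_k}s_i\langle u_i,\nabla g_i\rangle=\frac{c_kA_k}{q}-\frac{2c_k}{q^2}\sum_{i\in I_k}s_i\langle u_i,Z\rangle\langle u_i,Q_kZ\rangle .$$
By Cauchy–Schwarz, the last sum is at most $\tau_k\sqrt q\sqrt{Z^\top Q_k^3Z}\le\tau_kq$. The change in expected loss is therefore at most
$$\big(c_k^2-2c_k(A_k-2\tau_k)\big)\,\mathbb E[1/q]=-c_k^2\,\mathbb E[1/q]\le-\frac{c_k^2}{\mathbb Eq}. \tag{15}$$
Finally, $\mathbb Eq=\lambda_k+\tau_k\sum_{i\in I_k}h_i\le\lambda_k+(1+\gamma)A_k$. □

**Part (a).** Sum Lemma B.1 over the blocks and use (14). Blocks with $A_k=0$ contain only zero inputs and contribute nothing.

**Part (b).** For every $M>d$ there is a tight frame of $M$ vectors of equal norm in $\mathbb R^d$ (Goyal et al., 2001). Draw inputs uniformly from its $M$ vectors. Then $R_0<\infty$. With positive probability, each vector is drawn exactly once. On this event every $h_j$ equals $d/M<1$, there is a single block, and $c_0=(d-2)\tau_0>0$. The gain is then strictly positive.

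**Part (c).** The excluded case now has probability zero. Since $c_k^2\ge A_k^2-4A_k\tau_k$, the gain on block $k$ is at least
$$\frac{A_k^2}{\lambda_k+(1+\gamma)A_k}-4\tau_k\ \ge\ \frac{A_k^2}{\lambda_k+A_k}-\gamma A_k-4\tau_k .$$
We have $\sum_k\lambda_k=\lambda$, $\sum_kA_k=A$ and $\sum_k\tau_k\le\tau_0(1+1/\gamma)$. By Cauchy–Schwarz, $\sum_kA_k^2/(\lambda_k+A_k)\ge A^2/(\lambda+A)$. With our choice of $\gamma$, the conditional total loss is at most
$$\frac{A\lambda}{A+\lambda}+4\sqrt{A\tau_0}+4\tau_0 .$$
If $\tau_0\le A/16$, the last two terms sum to at most $5\sqrt{A\tau_0}$. Otherwise $5\sqrt{A\tau_0}>A$, and the total loss is at most $A$ by Lemma B.1. In both cases it is at most $A\lambda/(A+\lambda)+5\sqrt{A\tau_0}$.

This function is jointly concave in $(A,\lambda,\tau_0)$. Also $\mathbb EA=MR_0$ and $\mathbb E\lambda=MR_T$. Jensen's inequality and (14) give (12). □

**Gaussian inputs.** Here $s_j-1$ is a ratio $\chi^2_d/\chi^2_{M-d}$ of independent variables. Its $p$th moment is $\prod_{l<p}(d+2l)/(M-d-2-2l)$. For large $n\ge2d$ and $p=\lceil\log M\rceil$, each factor is at most $2$. Hence $\mathbb E\tau_0\le1+2M^{1/p}\le1+2e$. Since $R_0=\sigma^2d/(n-d-1)$, the remainder in (12) is $O(R_0/\sqrt d)$.

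**Unknown variance.** Let $m=n-2d\ge1$. In an orthonormal basis that depends only on the inputs, the training residual consists of $n-d$ independent $\mathcal N(0,\sigma^2)$ variables, independent of $\hat w$. Use $d$ of them to generate the probe (6). Let $\hat\sigma^2$ be the sum of squares of the other $m$, divided by $m+2$, and use it for $\sigma^2$ in (7). In units where $\sigma=1$, we have $\mathbb E\hat\sigma^2=\mathbb E\hat\sigma^4=m/(m+2)$. So (15) is multiplied by $m/(m+2)$, and parts (a) and (b) follow as before.

## C PROOF OF THEOREM 2

Rescale so that $B=1$. On irregular inputs SafeKD-B equals least squares, so fix regular inputs. Assume $\eta\le1/144$. Since $Mh_{\max}\ge d$, condition (8) gives $h_{\max}\le\eta/4$, and hence $s_i\le2$. Define
$$V=\sum_ir_i^2u_iu_i^\top,\qquad t^2=\frac{\operatorname{tr}V}{d}=\frac1d\sum_ih_ir_i^2,\qquad a^2=\frac{\|z\|^2}{d},\qquad b_i=\langle u_i,z\rangle .$$
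The normal equations give
$$\sum_ir_ib_i=0. \tag{16}$$

### C.1 Preliminary Lemmas

**Lemma C.1** (No dominant direction). *Almost surely, $t^2\le\nu$ and $\|V\|_{\rm op}\le\eta d$.*

*Proof.* We have $r=(I-H)v$, where $v_i=y_i-\langle w^*,x_i\rangle\in[-1,1]$. Thus $\|r\|^2\le M$, which gives $t^2\le Mh_{\max}/d\le\nu$. Also
$$|r_i|\le1+\sqrt{h_iM}\le2\sqrt{h_{\max}M}.$$
The matrix $V$ has the same norm as the Gram matrix $(r_ir_jH_{ij})_{ij}$. The diagonal entries of the latter are at most $4Mh_{\max}^2$. Its off-diagonal part has Frobenius norm at most $h_{\rm off}\|r\|^2\le Mh_{\rm off}$. Now apply (8). □

Let $D=\sum_i[(\delta_i-y_i)^2-\ell_i^2]$ be the change in leave-one-out loss relative to least squares. Put
$$\Phi(\alpha)=\alpha^2a^2-2\alpha t^2,\qquad F=\frac1{1+a^2}.$$

**Lemma C.2** (Pathwise Stein inequality). *There is a constant $C=C(\omega,\nu)$ such that, almost surely,*
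$$D/d\le\Phi\big(\psi(a,t)\big)+C\sqrt\eta\,F .$$

*Proof.* Let $(a_i,t_i)$ be the statistics (9) when $x_i$ is the query. Lemma A.1 and the triangle inequality give
$$|a_i-a|\le|\ell_i|\sqrt{h_i/d},\qquad |t_i-t|\le2|\ell_i|\sqrt{h_i/d}.$$
The second bound uses $\|\operatorname{diag}(\sqrt{h_j})(I-H)e_i\|\le\sqrt{h_i}+\|He_i\|=2\sqrt{h_i}$. So $\Delta_i=|a_i-a|+|t_i-t|$ is at most $6|r_i|\sqrt{h_i/d}$. Since $h_ir_i^2\le\|V\|_{\rm op}$, Lemma C.1 gives
$$\sum_i\Delta_i^2\le36\nu,\qquad\max_i\Delta_i\le6\sqrt\eta\le\tfrac12 . \tag{17}$$

On the strip $a\ge0$, $0\le t\le\sqrt\nu+1$, the function $\psi_1$ is Lipschitz and vanishes for large $a$. The derivative of $\psi_2$ is $O((1+a)^{-3})$. Write $\psi=\psi(a,t)$ and $\psi^{(i)}=\psi(a_i,t_i)$. Then, for some $K=K(\omega,\nu)$,
$$0\le\psi\le\frac K{(1+a)^2},\qquad|\psi^{(i)}-\psi|\le\frac{K\Delta_i}{(1+a)^3}. \tag{18}$$

By (11) and Lemma A.1, we have $\delta_i-y_i=-\ell_i-g_i$, where
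$$g_i=\psi^{(i)}(1-h_i)\langle u_i,z_i\rangle=\psi^{(i)}\big((1-h_i)b_i-h_ir_i\big).$$
Using (16) to center the first sum,
$$D=2\sum_i(\psi^{(i)}-\psi)r_ib_i-2\sum_i\psi^{(i)}s_ih_ir_i^2+\|g\|^2 .$$
The factor $1-h_M$ in (11) is what makes this cancellation exact. We bound the three terms in turn.

*First term.* We have $\sum_ir_i^2b_i^2=z^\top Vz\le\eta d^2a^2$. By Cauchy–Schwarz, (17) and (18), the term is at most $12K\sqrt{\eta\nu}\,d/(1+a)^2$.

*Second term.* Since $s_i\ge1$ and $\psi^{(i)}\ge0$, it is at most
$$-2\psi dt^2+2dt^2\max_i|\psi^{(i)}-\psi|\le-2\psi dt^2+\frac{12K\nu\sqrt\eta\,d}{(1+a)^3}.$$

*Third term.* We have $\|b\|^2=da^2$ and $\sum_ih_i^2r_i^2\le\eta\nu d$. Therefore
$$\frac{\|g\|}{\sqrt d}\le\Big(\psi+\frac{6K\sqrt\eta}{(1+a)^3}\Big)\big(a+\sqrt{\eta\nu}\big)\le\psi a+\frac{C'\sqrt\eta}{(1+a)^2},$$
where $C'=C'(\omega,\nu)$. Square this and use $\psi a\le K$.

Adding the three bounds and using $(1+a)^{-2}\le F$ proves the lemma. □

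**Lemma C.3** (Gain at every teacher distance). $\mathbb E\,\Phi(\psi_2)\le-c^2\,\mathbb EF$.

*Proof.* Put $F_0=(1+\|\mathbb Ez\|^2/d)^{-1}$. Each label has conditional variance in $[\sigma^2,1]$. Hence $\mathbb E\|z-\mathbb Ez\|^2\le\sum_ih_i=d$, and $\mathbb Er_i^2\ge\sigma^2(1-h_i)$. It follows that
$$\mathbb Et^2\ge\sigma^2/2,\qquad\mathbb E[1/F]\le2/F_0 .$$
The inequality $1+\|p\|^2\le2(1+\|p'\|^2)(1+\|p-p'\|^2)$, applied to $p=\mathbb Ez/\sqrt d$ and $p'=z/\sqrt d$, gives $\mathbb EF\le4F_0$. By Cauchy–Schwarz and $t^2\le\nu$,
$$\mathbb E[t^2F]\ge\frac{(\mathbb Et^2)^2}{\mathbb E[t^2/F]}\ge\frac{\sigma^4F_0}{8\nu}\ge c\,\mathbb EF .$$
Finally, $\Phi(\psi_2)\le c^2F-2ct^2F$. □

### C.2 Completing the Proof

Choose $\eta\le\min\{1/144,\omega^2\}$ so that $C\sqrt\eta\le\omega c^2/2$. No predictor uses the label of its own query. Thus $\mathbb ED$ is also the change in expected loss measured against $f^*$, as in (14).

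**Part (a).** We have $\psi_1\ge0$ and $\psi_1a^2\le t^2$, so $\Phi(\psi_1)\le0$. By convexity of $\Phi$ and Lemmas C.2 and C.3,
$$\mathbb ED/d\le\omega\,\mathbb E\Phi(\psi_2)+C\sqrt\eta\,\mathbb EF\le-\tfrac12\omega c^2\,\mathbb EF<0 .$$
Now apply (14).

**Part (b).** Let $\Phi^*=\min_{[0,1]}\Phi$, which lies in $[-2\nu,0]$. The number $\min\{1,t^2/(a^2+\omega)\}$ minimizes $\Phi(\alpha)+\omega\alpha^2$ on $[0,1]$. So its $\Phi$-value is at most $\Phi^*+\omega$. The weight $\psi_1$ is smaller by at most $\omega$, and $\Phi'\ge-2\nu$ on $[0,1]$. Hence $\Phi(\psi_1)\le\Phi^*+3\omega\nu$.

Since $\Phi(\psi_1)\ge-2\nu$ and $\Phi(\psi_2)\le1$, convexity gives $\Phi(\psi)\le\Phi^*+6\omega\nu$. By Lemma C.2,
$$D/d\le\Phi^*+7\omega\nu . \tag{19}$$

Let $D_\alpha$ be the corresponding change for the mixture $w_\alpha$, and put $p_i=h_i\ell_i$. Its correction at $x_i$ is $\alpha(b_i-p_i)$. By (16) and $\ell_i=r_i+p_i$,
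$$D_\alpha=\alpha^2\|b-p\|^2+2\alpha\langle p,b\rangle-2\alpha\sum_ih_is_i^2r_i^2 .$$
Here $\|p\|^2\le\eta\nu d$ and $s_i^2\le1+\eta$. Therefore
$$\frac{D_\alpha}d\ge\alpha^2a^2-2\alpha a\sqrt{\eta\nu}-2\alpha t^2-2\eta\nu\ge\frac{\Phi((1-\omega)\alpha)}{1-\omega}-\frac{\eta\nu}\omega-2\eta\nu\ge\Phi^*-7\omega\nu .$$
Together with (19), this gives $D\le D_\alpha+14\omega\nu d$. Equation (14), restricted to $\mathcal R$, yields (13).

**Part (c).** The matrix $H$ is unchanged by invertible linear maps of the inputs, so assume $x$ has independent coordinates. Since $n/d\to\infty$, we have $\|G/M-I\|_{\rm op}\to0$ in probability (Vershynin, 2018, Theorem 4.6.1). Bernstein's inequality, a union bound and $d/\log n\to\infty$ give
$$\max_{i,j}\big|\langle x_i,x_j\rangle-d\,\mathbf 1_{i=j}\big|=o(d)$$
in probability. Hence $Mh_{\max}=(1+o(1))d$ and $Mh_{\rm off}=o(d)$. Also $Mh_{\max}^2=O(d^2/n)=o(d)$. So (8) holds with probability tending to one. □

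## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Theorem 3

Fix the teacher and rescale so that $\sigma=1$.

**Lemma D.1** (No improvement in one or two dimensions). *Let $\beta\in\mathbb R^k$ with $k\le2$. In each of finitely many problems $j$, one observes $Y_j\sim\mathcal N(X_j\beta,I)$ and estimates $\langle v_j,\beta\rangle$. Let $\delta_j^0=\langle v_j,X_j^+Y_j\rangle$. If estimators $\delta_j(Y_j)$ have total squared risk at most that of the $\delta_j^0$ for every $\beta$, then $\delta_j=\delta_j^0$ almost everywhere for each $j$.*

*Proof.* For $L>1$, let $\chi(\beta)$ equal $1$ for $\|\beta\|\le L$, equal $2-\log\|\beta\|/\log L$ for $L\le\|\beta\|\le L^2$, and vanish beyond. Since $k\le2$, we have $\int\|\nabla\chi\|^2\to0$ as $L\to\infty$.

Use the unnormalized prior $\pi=\chi^2$. Let $m_j$ be the marginal density of $Y_j$ and $\delta_j^\pi$ the posterior mean of the target. Because $\pi$ is radial, $\mathbb E[\beta\mid Y_j]$ has no component in $\ker X_j$. Integration by parts in $\beta$ then gives
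$$X_j^+Y_j-\mathbb E[\beta\mid Y_j]=-(X_j^\top X_j)^+\,\mathbb E[\nabla\log\pi\mid Y_j].$$
By Jensen's inequality, $\int(\delta_j^0-\delta_j^\pi)^2m_j\le C_j\int\|\nabla\chi\|^2\to0$, where $C_j$ does not depend on $L$.

Integrating the assumed risk inequality against $\pi$ gives
$$\sum_j\int(\delta_j-\delta_j^\pi)^2m_j\le\sum_j\int(\delta_j^0-\delta_j^\pi)^2m_j .$$
So $\int(\delta_j-\delta_j^0)^2m_j\to0$. Each $m_j$ is bounded below by a positive function independent of $L$, and the claim follows. For randomized estimators, the integrals also average over the randomization. □

**Isolating one design.** Let the inputs take finitely many values, with probabilities $p_1,\dots,p_J$. The risk difference between $\delta$ and least squares is then a polynomial
$$\sum_mp^m\,C_m(w^*).$$
Here $m$ counts how often each value occurs among the random inputs. The coefficient $C_m$ sums the conditional risk differences over all sequences with these counts. Suppose the polynomial is nonpositive for all $p$ and $w^*$. Taking $p$ uniform shows that every $C_m$ is finite.

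Call $m$ *nontrivial* if, on some sequence with these counts, $\delta$ differs from least squares with positive probability. This does not depend on $w^*$, because the label distributions are mutually absolutely continuous. Trivial count vectors have $C_m\equiv0$.

Take $p_l\propto\tau^{(M+1)^l}$ and let $\tau\to0$. Distinct count vectors give distinct powers of $\tau$. If a nontrivial $m$ exists, the one with the smallest power dominates the others, and so
$$C_m(w^*)\le0\quad\text{for every }w^*. \tag{20}$$

**Case (b).** Apply this argument to the $M$ inputs, including the query. Since $d\le2$, Lemma D.1 and (20) show that $m$ is trivial, a contradiction. So no nontrivial count vector exists. The finite set of input values was arbitrary, which proves the claim.

**Case (a).** Let $w$ be the output vector. Fix a finitely supported $P_0$ and a vector $x\ne0$. For $K\ge1$, draw each input from $P_0$ with probability $\frac12$, and set it to $Kx$ otherwise. Write $\mathbb E_0$ for expectation over training samples from $P_0$. Then
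$$R(\delta)\ge2^{-n-1}K^2\,\mathbb E_0\langle w-w^*,x\rangle^2,\qquad R_0=2^{-n-1}K^2\,\mathbb E_0\langle\hat w-w^*,x\rangle^2+O(1).$$
To justify the $O(1)$ term, consider the remaining events. If $Kx$ is both the query and a training input, least squares is unbiased there with variance at most $1$. If the query $x'$ comes from $P_0$, the bias is at most $\|w^*\|\|x'\|$. The variance is $x'^\top G_K^+x'$, where $G_K$ is the training Gram matrix. This does not increase with $K$, because $G_K$ increases and has a fixed range.

Letting $K\to\infty$, harmlessness gives
$$\mathbb E_0\langle w-w^*,x\rangle^2\le\mathbb E_0\langle\hat w-w^*,x\rangle^2$$
for all $P_0$, $x$ and $w^*$. Fix $x$ and isolate one design as above, now counting only the $n$ training inputs.

All orderings of that design have the same Gram matrix $G_0$. Restrict $w^*$ to the line $\beta v$, where $v=G_0^+x$. Since $\|Xv\|^2=\langle x,v\rangle$ for each ordering $X$, the least-squares estimate of $\beta\langle x,v\rangle$ in this one-parameter model is $x^\top G_0^+X^\top y=\langle\hat w,x\rangle$. This also holds when $v=0$. Lemma D.1 with $k=1$ and (20) again rule out a nontrivial count vector. Hence $\langle w,x\rangle=\langle\hat w,x\rangle$ almost everywhere, for every $x$. □

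### D.2 Proof of Theorem 4

Translate so that $w^\circ=0$, and let $w$ be the output vector. Put $\rho^2=\sigma^2d/(16n)$ and $w^*=\rho v$, with $v$ uniform on the unit sphere.

*Step 1: a biased direction.* Let the inputs be standard Gaussian. Comparing with the data distribution at $w^*=0$ bounds the mutual information:
$$I(v;S)\le\frac{n\rho^2}{2\sigma^2}=\frac d{32}.$$
The uniform distribution on the sphere satisfies $\mathbb Ee^{\langle u,v\rangle}\le e^{\|u\|^2/(2d)}$. By the Donsker–Varadhan formula, any distribution on the sphere with mean $\bar v$ has relative entropy at least $d\|\bar v\|^2/2$ from it. Therefore $\mathbb E\|\mathbb E[v\mid S]\|^2\le1/16$.

The hypothesis gives $(\mathbb E\|w\|^2)^{1/2}\le2\rho+\rho$. By Cauchy–Schwarz,
$$\mathbb E\langle v,w\rangle=\mathbb E\langle\mathbb E[v\mid S],w\rangle\le3\rho/4 .$$
So some fixed $v$ satisfies
$$\mathbb E\langle v,w-w^*\rangle^2\ge\frac{\rho^2}{16}=\frac{\sigma^2d}{256\,n}. \tag{21}$$

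*Step 2: hiding that direction.* Now draw inputs from
$$(1-p)\,\mathcal N(0,I)+p\,\mathcal N(0,I+K^2vv^\top),$$
which has covariance $I+pK^2vv^\top$. With probability $(1-p)^n$, all training inputs come from the first component. By (21),
$$R(\delta)\ge pK^2(1-p)^n\,\frac{\sigma^2d}{256\,n}.$$

For least squares, use an orthonormal basis containing $v$ and condition on the mixture components. The columns of the design matrix $X$ are then independent centered Gaussians with covariance at least $I_n$. The entry $((X^\top X)^{-1})_{jj}$ is the inverse squared distance from column $j$ to the span of the others. That squared distance stochastically dominates $\chi^2_{n-d+1}$. The entry therefore has mean at most $1/(n-d-1)$, and
$$R_0\le\frac{\sigma^2(d+pK^2)}{n-d-1}.$$
Taking $p$ small and then $K$ large proves the theorem. □
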